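# Verification and search algorithms for causal DAGs without faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choo, Shiragur and Bhattacharyya showed that interventions verify a causal DAG exactly when they separate its covered edges, and that finding the DAG can cost $\Theta(\log n)$ times more than verifying it. Both results assume faithfulness. We determine what the two tasks cost when this assumption is weakened or dropped.

For verification, we prove one characterization for every simplicity assumption that is closed under submodels: interventions verify a perfect map exactly when they refute each single arc reversal that the assumption permits. If the truth may have $t$ more arcs than the data reveal, then $\lceil\log_2(t+2)\rceil$ experiments suffice, which is tight up to one experiment. With no simplicity assumption, and for every positive distribution, the arcs to separate are those of the transitive reduction. The same conditions characterize uniformly consistent verification, even when nature is known to be faithful.

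For search, the logarithmic gap disappears for every $t\ge1$. A polynomial time algorithm uses at most $6\nu+4t^*$ atomic interventions, where $\nu$ is the verification number of the perfect map and $t^*$ is the number of arcs actually hidden. Both terms are necessary. If the truth happens to be faithful, the algorithm is 14-competitive.

## 1 Introduction

Observational data leave some causal directions undetermined, and these must be found by experiment. Choo, Shiragur and Bhattacharyya [CSB22] proved that a set of interventions verifies a DAG if and only if it separates the covered edges. They also gave an adaptive algorithm that finds an unknown DAG using $O(\log n)$ times the number of interventions needed to verify it. Their paper ends by asking for comparable guarantees under weaker assumptions.

We address *faithfulness*, the assumption that every conditional independence in the data is implied by the true graph. Suppose that the only independence among three variables is that of $a$ and $b$. The graph $a\to c\gets b$ has no covered edge, so it counts as verified without any experiment. However, the complete DAG with order $b,c,a$ generates the same distribution when its two paths from $b$ to $a$ cancel. In that model, $a$ has no effect on $c$.

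Exact cancellations are rare, but perturbing the second model gives faithful models that no fixed sample size can tell from the first [RSSW03]. Such near-cancellations can fill a large part of the parameter space [URBY13]. An arc that is missed in this way can make other arcs point in the wrong direction.

We therefore replace faithfulness by the assumption that the true graph lies in a class $\mathcal C$. For example, $\mathcal C$ may bound the number of arcs or the in-degree, or it may contain all DAGs.

**Definition 1 (Search problem).** Given the observational distribution $P$ of an unknown causal DAG $G^*\in\mathcal C$, recover $G^*$ with few interventions.

**Definition 2 (Verification problem).** Given also a claimed DAG $G\in\mathcal C$, find a smallest set of interventions whose outcomes decide whether $G=G^*$.

**Contributions.**

1. **Verification.** We characterize the verifying sets for every class $\mathcal C$ closed under submodels. The table lists the main cases, using terms defined in Section 2. We also settle the complexity of computing minimum atomic verifying sets, and show that our conditions are the ones needed for uniform finite-sample guarantees.
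2. **Adaptive search.** We give an algorithm whose cost does not depend on $n$. It pays a constant times the verification number, plus four interventions per hidden arc. With no bound on the number of hidden arcs, its cost is also at most quadratic in verification numbers. The first bound is tight up to a constant factor, and the second up to a logarithmic factor.

| Assumption on the true acyclic model | Arcs of $G$ to separate |
|---|---|
| Faithful, no hidden confounders [CSB22] | Covered arcs |
| At most $t$ hidden arcs, no hidden confounders | $t$-covered arcs |
| No hidden confounders | Hasse arcs |
| None (ancestral relations are verified) | Hasse arcs, by intervening on the tail |

**Outline.** Section 2 contains definitions and earlier work. Section 3 states the results and Section 4 explains the ideas. The appendices contain the proofs.

## 2 Preliminaries and related work

### Graph notions

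All DAGs have vertex set $V$, with $|V|=n$. We write $\mathrm{Pa}_G(v)$ for the parents of $v$ and $\mathrm{Fa}_G(v)=\mathrm{Pa}_G(v)\cup\{v\}$. A vertex counts as its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members. The *moral graph* joins any two vertices that lie in a common set $\mathrm{Fa}_G(v)$.

An arc $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Fa}(u)$. It is a *Hasse arc* if no other parent of $v$ is a descendant of $u$. The Hasse arcs form the transitive reduction, and a longest directed path between two vertices uses only Hasse arcs.

We write $F\le H$, and call $F$ a *submodel* of $H$, if every d-separation of $H$ holds in $F$.

**Fact 3.**

- (a) [LDLL90] $Z$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph of the subgraph induced by the ancestors of $X\cup Y\cup Z$.
- (b) [VP88] Fix a topological order of $H$. If, in $F$, each set $\mathrm{Pa}_H(v)$ d-separates $v$ from its other predecessors, then $F\le H$.
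- (c) [Chi95, Chi02] Reversing a covered arc preserves all d-separations. Moreover, $F\le H$ if and only if a sequence of covered arc reversals and arc additions transforms $F$ into $H$ through DAGs.
- (d) [Mee95] For almost every choice of conditional probability tables on a DAG, the conditional independences of the distribution are exactly the d-separations of the DAG.

### Explanations, interventions, and verifying sets

Each variable $X_v$ takes values in a finite set $\mathcal X_v$ of size at least two. The observational distribution $P$ is strictly positive.

**Definition 4 (Explanation).** A DAG $H$ is an *explanation* of $P$ if $P(x)=\prod_v P(x_v\mid x_{\mathrm{Pa}_H(v)})$ and each factor depends on each of its parents. It is a *perfect map* if its d-separations are exactly the conditional independences of $P$.

Explanations are also called minimal I-maps. Deleting the arcs on which the mechanisms of a causal Bayesian network do not depend changes no interventional distribution. We call this *pruning*, and we take $G^*$ to be an explanation.

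Each ordering of $V$ is topological for exactly one explanation. In it, the parents of $v$ are the predecessors on which the conditional law of $X_v$ given all its predecessors depends.

If $G$ is a perfect map, then $G\le H$ for every explanation $H$. We say that $H$ has $t$ *hidden arcs* if it has $t$ more arcs than $G$. By Fact 3(c), the explanations with no hidden arcs form the Markov equivalence class of $G$. The existence of a perfect map is a property of $P$ alone. Faithfulness is the further assumption that $G^*$ is one.

An intervention $S\subseteq V$ assigns independent uniform values to the variables in $S$. Under $H$, it yields

$$P^H_S(x)=\prod_{v\notin S}P(x_v\mid x_{\mathrm{Pa}_H(v)})\prod_{v\in S}\frac1{|\mathcal X_v|}.$$

For an *atomic* intervention $S=\{v\}$, the ratio $P/P^H_S$ is proportional to the mechanism of $v$. Given $P$, this intervention therefore reveals $\mathrm{Pa}_H(v)$ and nothing else. An intervention *separates* an arc if it contains exactly one endpoint.

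**Definition 5 (Verifying set).** A class $\mathcal C$ of DAGs is *hereditary* if it is closed under submodels. A set $\mathcal I\subseteq 2^V$ *verifies* an explanation $G\in\mathcal C$ *against* $\mathcal C$ if $G$ is the only explanation $H\in\mathcal C$ with $P^H_S=P^G_S$ for all $S\in\mathcal I$.

By Fact 3(c), an upper bound on the number of arcs, on the in-degree, or on the treewidth of the moral graph defines a hereditary class. So does a list of forbidden adjacencies. For a perfect map $G$, let $\mathcal C_t$ contain the DAGs with at most $t$ more arcs than $G$. Let $\mathcal C_\infty$ contain all DAGs.

### Arc reversals

**Definition 6.** Let $e=u\to v$ be a Hasse arc of $G$, and let $Z=(\mathrm{Pa}(u)\cup\mathrm{Pa}(v))\setminus\{u\}$. The *reversal* $G^e$ gives $v$ the parents $Z$, gives $u$ the parents $Z\cup\{v\}$, and changes nothing else [Sha86]. The number of arcs it adds is the *defect*

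$$|\mathrm{Fa}(u)\,\triangle\,\mathrm{Pa}(v)|.$$

A Hasse arc is *$t$-covered* if its defect is at most $t$.

The graph $G^e$ is acyclic, because $G$ has a topological order in which $u$ and $v$ are consecutive. Let $\nu^{(t)}(G)$ be the size of a minimum vertex cover of the $t$-covered arcs, and let $\tau(G)=\nu^{(\infty)}(G)$. The 0-covered arcs are the covered arcs, so $\nu^{(0)}$ is the verification number of [CSB22].

**Example.** A complete DAG has $\nu^{(t)}=\lfloor n/2\rfloor$ for every $t$. A directed path has $\nu^{(0)}=1$ and $\nu^{(1)}=\lfloor n/2\rfloor$. If each of $m$ sources points to each of $m$ sinks, then $\nu^{(t)}=0$ for $t<m-1$, and $\nu^{(t)}=m$ otherwise.

### 2.1 Related work

**Verification and search.** Instance-wise bounds were introduced in [SMG+20] and sharpened in [PSS22, CSB22]. Later work treats target edges, vertex costs, limited adaptivity and advice [CS23a, CS23b, CS23c, CGB23]. All of these papers assume that the truth lies in a known Markov equivalence class. Like the algorithm of [CGB23], ours tests a candidate graph and then explores outward.

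**Weakening faithfulness.** Zhang and Spirtes [ZS08] distinguish the violations that observational data can detect from those that they cannot. Raskutti and Uhler [RU18] assume that the truth is a sparsest explanation, and [MUWY18] studies a polytope whose vertices are the explanations. Mazaheri, Zhang and Uhler [MZU26] tolerate cancellations by learning from interventional data alone.

**Other uses of interventions.** Transitive reductions are learned from interventions in [KSB17, BH18], under assumptions that make causal effects detectable. Acharya et al. [ABDK18] test causal models with bounded in-degree and bounded confounding. To our knowledge, no earlier work characterizes the verifying sets of a given DAG without faithfulness.

## 3 Results

### 3.1 Verification

A distribution can have as many as $n!$ explanations. Our main characterization shows that it is enough to refute the single arc reversals.

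**Theorem 7.** Let $\mathcal C$ be hereditary and let $G\in\mathcal C$ be a perfect map of $P$. A set $\mathcal I$ verifies $G$ against $\mathcal C$ if and only if it separates every Hasse arc $e$ with $G^e\in\mathcal C$. In particular, it verifies $G$ against $\mathcal C_t$ if and only if it separates every $t$-covered arc.

The case $t=0$ is the characterization of [CSB22]. For the class of all DAGs, no perfect map is needed.

**Theorem 8.** Let $G$ be any explanation of any positive distribution. A set $\mathcal I$ verifies $G$ against $\mathcal C_\infty$ if and only if it separates every Hasse arc of $G$.

These characterizations give the following bounds and algorithms.

**Theorem 9.** Consider verifying a perfect map $G$ against $\mathcal C_t$, or any explanation $G$ against $\mathcal C_\infty$. Let $\chi$ be the chromatic number of the graph of $t$-covered arcs.

- (a) The minimum number of atomic interventions is $\nu^{(t)}(G)$. An optimal set can be found in polynomial time for $t\le1$. The problem is NP-hard for every fixed $2\le t\le\infty$, and it has a polynomial time 2-approximation.
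- (b) The minimum number of interventions of unrestricted size is $\lceil\log_2\chi\rceil$. If $G$ has in-degree at most $d$, a verifying set of size at most $\lceil\log_2\min\{t+2,d+1\}\rceil$ can be found in polynomial time. For each finite $t$, some DAG needs at least $\lceil\log_2(t+2)\rceil-1$ interventions.
- (c) With interventions of size at most $k$, the minimum lies between $\lceil\nu^{(t)}(G)/k\rceil$ and $\lceil\nu^{(t)}(G)/k\rceil+t+1$.

These conditions matter even if nature is faithful. Consider tests of the claimed model $(G,P)$ that receive $N$ samples from each experiment in $\mathcal I\cup\{\emptyset\}$. An *alternative* is any causal Bayesian network whose graph lies in $\mathcal C$ and lacks some arc of $G$. Its observational law need not be $P$. A sequence of tests is *uniformly consistent* if its error tends to zero, both under the claim and in the supremum over alternatives.

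**Theorem 10.** In the setting of Theorem 7 or Theorem 8, uniformly consistent tests exist if and only if $\mathcal I$ verifies $G$ against $\mathcal C$. This remains true if only faithful alternatives are allowed.

An explicit rate follows if each Hasse arc is separated by intervening on its tail. Hidden confounders can then be allowed too. An *acyclic structural model* sets $X_v=f_v(X_{\mathrm{Pa}_F(v)},U)$, where $F$ is a DAG and $U$ is arbitrary shared noise. It *respects* $G$ if, for every arc $u\to v$ of $G$, the vertex $u$ is an ancestor of $v$ in $F$.

**Theorem 11.** Let $G$ be any explanation of $P$. The following are equivalent.

1. Every acyclic structural model that reproduces $P$ and all $P^G_S$, $S\in\mathcal I$, respects $G$.
2. Every Hasse arc $e=u\to v$ has some $S_e\in\mathcal I$ with $u\in S_e$ and $v\notin S_e$.

Suppose these hold. Let $\gamma_e$ be the total variation distance, under $P^G_{S_e}$, between the law of $(X_u,X_{\mathrm{Fa}(v)\setminus\{u\}})$ and the product of its two marginals. Then $\gamma=\min_e\gamma_e$ is positive. With $\lceil8\gamma^{-2}\ln(n^2/\delta)\rceil$ samples per experiment, one test accepts the claim and rejects every acyclic structural model that does not respect $G$, each with probability at least $1-\delta$.

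Adding complements to a set that separates all Hasse arcs gives condition 2. With interventions of unrestricted size, this at most doubles their number.

### 3.2 Adaptive search

The interventions made by a correct search algorithm must verify its output. So every algorithm for $\mathcal C_t$ makes at least $\nu^{(t)}(G)$ atomic interventions when the truth is a perfect map $G$. For $t=0$, an extra factor of $\log n$ is unavoidable [CSB22]. For every larger $t$, it can be avoided.

**Theorem 12.** Let $1\le t\le\infty$, let $G$ be a perfect map of $P$, and suppose that $G^*$ has $t^*\le t$ hidden arcs. Given $G$ and $t$, Algorithm 1 recovers $G^*$ in deterministic polynomial time with at most

$$6\,\nu^{(t)}(G)+4t^*$$

atomic interventions. If $G^*$ is itself a perfect map, it uses at most $14\,\nu^{(t)}(G^*)$.

The algorithm does not know $t^*$. Its cost is also bounded in terms of verification numbers alone, however many arcs are hidden.

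**Theorem 13.** For $t=\infty$, Algorithm 1 uses at most four adaptive rounds and at most $\tau(G)\,(2\tau(G^*)+3)$ atomic interventions.

The next theorem shows that the terms in these bounds are needed, and that the perfect map hypothesis cannot simply be removed.

**Theorem 14.** The following hold for deterministic search with atomic interventions.

- (a) For all integers $\nu,t\ge1$, there is a perfect map $G$ with $\nu^{(t)}(G)=\nu$ for which search in $\mathcal C_t$ needs at least $\nu-1+\lceil t/2\rceil$ interventions.
- (b) For every $m\ge2$, there is a perfect map with $\tau(G)=O(m)$ such that every algorithm for $\mathcal C_\infty$ makes $\Omega(m^2/\log m)$ interventions on some truth with $\tau(G^*)=O(m)$.
- (c) For every even $n$, there is a perfect map such that every algorithm for $\mathcal C_\infty$ makes at least $n/2-1$ interventions on some truth with $\tau(G^*)\le2$.
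- (d) For every $n\ge3$, there is a positive distribution whose explanations all have $n-1$ arcs and $\tau=1$, but for which search needs $n-1$ interventions.

## 4 Overview of techniques

### 4.1 Verification

Necessity is direct: reversing an arc changes no experiment that fails to separate it.

For sufficiency, we cannot use Meek rules. They are unsound when the truth has hidden arcs. We work with the distributions instead.

**Lemma 15.** Let $G$ and $H$ be explanations, and let $A$ be ancestral in both. Let $y\to z$ be an arc of $G$ inside $A$, and suppose that $y$ has no $H$-child in $A$. If $S$ separates this arc, then $P^G_S\ne P^H_S$.

It remains to find such an arc whose reversal lies in $\mathcal C$. Fix a perfect map $G$, an explanation $H$, and a topological order $\pi$ of $H$. The words *before* and *after* refer to $\pi$. We use the following terms.

- $a(v)$ is the earliest position in $\pi$ of a $G$-descendant of $v$.
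- A vertex $v$ is *late* if $a(v)<\pi(v)$.
- An arc $u\to v$ of $G$ is *live* if $a(v)<\pi(u)$.
- $\Delta=\{v:\mathrm{Pa}_G(v)\ne\mathrm{Pa}_H(v)\}$ is the set of *changed* vertices.

**Lemma 16.** The changed vertices are exactly the endpoints of live arcs. Every connected component $K$ of the graph of live arcs contains a live Hasse arc $e=y\to z$ such that $y$ is the last vertex of $K$ and $G^e\le H$.

Our choice of $e$ follows Chickering's proof of Fact 3(c). The new point is that such an arc exists in *every* component. This is what the search algorithm needs.

### 4.2 Search

By Lemma 16, a vertex cover of the $t$-covered arcs meets every region in which $G$ is wrong. The algorithm expands from there, and adds only vertices that are certain to be changed.

**Algorithm 1: Search by verification and repair.**

1. **Input:** a perfect map $G$ (any member of the observed equivalence class) and $t$.
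2. Let $Q$ be the set of endpoints of a maximal matching of the $t$-covered arcs of $G$.
3. While $Q$ has untested vertices, run a round in which each such $v$ is intervened on separately. Let $R_v$ be its revealed parent set, and add to $Q$:
   - *(up)* every $u\ne v$ with a directed path to $v$ in $G$ that avoids $R_v$;
   - *(down)* every $w\in R_v$ reachable from $v$ by a directed path in $G$ whose interior avoids $R_v$.
4. **Output:** the graph with parent sets $R_v$ for $v\in Q$, and $\mathrm{Pa}_G(v)$ otherwise.

**Lemma 17.** If the truth is $H\in\mathcal C_t$, then the final set $Q$ is the union of the initial set and $\Delta$. In particular, the output is $H$.

The cost is then controlled by a stability property.

**Lemma 18.** If $H$ has $t^*$ hidden arcs, then $|\Delta|\le4\nu^{(1)}(G)+4t^*$.

To prove it, we draw the mechanisms of $G$ as upward steps in the lattice of subsets of $V$, and those of $H$ as downward steps. The resulting digraph is nearly balanced. This follows from known properties of Studený's standard imsets [Stu05], which we rederive. There are equally many steps of each kind, so about half of the upward steps or more are followed by another within two moves. Each such pair gives a 1-covered arc of $G$.

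**Conclusion and limitations.** The covered edge theorem is the first level of a hierarchy that ends at the transitive reduction. The logarithmic gap for faithful truths occurs only at that first level. It closes because verification becomes more expensive, as the directed path shows.

Our search results use atomic interventions, exact distributions, a perfect map and causal sufficiency. We do not prove a search guarantee for bounded size interventions or finite samples. Theorem 10 gives no rate, and a logarithmic factor remains between Theorems 13 and 14(b).

## A Verification

### A.1 Separating a single arc

**Lemma 19 (Necessary).** Let $e=u\to v$ be a Hasse arc of an explanation $G$. Then $P$ factorizes according to $G^e$, and $P^{G^e}_S=P^G_S$ whenever $S$ does not separate $e$.

*Proof.* Let $Z$ be as in Definition 6. It contains the parents of $u$ and no descendant of $u$. Likewise, $Z\cup\{u\}$ contains the parents of $v$ and no descendant of $v$. The local Markov property gives

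$$P(x_u\mid x_{\mathrm{Pa}(u)})\,P(x_v\mid x_{\mathrm{Pa}(v)})=P(x_u,x_v\mid x_Z)=P(x_v\mid x_Z)\,P(x_u\mid x_Z,x_v).$$

An intervention that does not separate $e$ either keeps both factors or replaces both. ∎

*Proof of Lemma 15.* For $T\subseteq A$, write $f^G_T=\prod_{v\in T}P(x_v\mid x_{\mathrm{Pa}_G(v)})$, and define $f^H_T$ similarly.

Suppose that $P^G_S=P^H_S$. Since $A$ is ancestral in both graphs, marginalizing to $A$ gives $f^G_{A\setminus S}=f^H_{A\setminus S}$. Also $f^G_A=f^H_A=P(x_A)$, so division gives $f^G_{A\cap S}=f^H_{A\cap S}$.

Let $T$ be whichever of $A\setminus S$ and $A\cap S$ contains $z$. Then $y\notin T$. As $y$ has no $H$-child in $A$, the function $f^G_T=f^H_T$ does not depend on $x_y$.

List $T$ in a topological order of $G$. Summing over the last variable of $T$ removes the last factor of $f^G_T$. Repeating this shows that no initial partial product depends on $x_y$. Taking ratios shows that no single factor does. But the factor of $z$ depends on its parent $y$, a contradiction. ∎

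### A.2 The class of all DAGs

**Lemma 20.** Suppose that an ordering is not topological for $G$. Let $y$ be the last vertex that has a $G$-child before it, and let $A$ be the prefix ending at $y$. Then $A$ is ancestral in $G$ and contains a Hasse arc $y\to z$.

*Proof.* By the choice of $y$, no vertex outside $A$ has a child in $A$. Take a longest directed path from $y$ to one of its children in $A$. This path lies in $A$, and its first arc is a Hasse arc. ∎

*Proof of Theorem 8.* Suppose that a Hasse arc $e$ is not separated. By Lemma 19, pruning $G^e$ gives an explanation with the same outcomes as $G$. It differs from $G$ because it lacks $e$.

Conversely, let $H\ne G$ be an explanation. A topological order of $H$ is not topological for $G$, since each order determines one explanation. Apply Lemma 20 to it. The prefix $A$ is also ancestral in $H$, and $y$ has no $H$-child in $A$. By Lemma 15, an intervention that separates $y\to z$ refutes $H$. ∎

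### A.3 Arbitrary hereditary classes

We use the notation of Section 4.1. For a DAG $F$, let $M_F(v)$ be the moral graph of the subgraph induced by the ancestors of $v$ and of the vertices before $v$. Let $\partial_F(v)$ be the set of vertices $u$ before $v$ that are joined to $v$ in $M_F(v)$ by a walk on which no vertex other than $u$ is before $v$.

By Fact 3(a), a predecessor $u$ lies in $\partial_F(v)$ exactly when it is d-connected to $v$ given the other predecessors. Also, $\partial_F(v)$ d-separates $v$ from the remaining predecessors. Since $G$ is a perfect map,

$$\mathrm{Pa}_H(v)=\partial_G(v).\tag{1}$$

We will often use the following special case.

> **(∗)** Suppose that a directed path of $G$ joins $u$ and $v$, in either direction, and that $u$ is its only vertex before $v$. Then $u\in\mathrm{Pa}_H(v)$.

*Proof of Lemma 16.*

**The changed vertices.** A vertex is late exactly when it is the tail of a live arc. If $u$ is late, follow a directed path from $u$ to an earlier descendant, and stop at the first vertex before $u$. By (∗), this descendant is an $H$-parent of $u$. So $u$ is changed.

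The head $v$ of a live arc $u\to v$ is either late or satisfies $\pi(v)=a(v)<\pi(u)$. In the second case it loses the parent $u$. So it is changed in both cases.

Conversely, if $v$ lies on no live arc, then all its parents and none of its descendants are before it. The local Markov property gives $\mathrm{Pa}_H(v)=\mathrm{Pa}_G(v)$.

**The choice of arc.** Let $y$ be the last vertex of $K$. It is late: this is immediate if it is the tail of a live arc, and a live arc $u\to y$ gives $a(y)<\pi(u)<\pi(y)$.

Let $e=y\to z$ be the first arc of a longest directed path from $y$ to its earliest descendant. Then $e$ is a Hasse arc, and $a(z)=a(y)<\pi(y)$. So $e$ is live and $z\in K$.

Put $B=\mathrm{Fa}_G(y)\cup\mathrm{Fa}_G(z)$. No vertex of $B$ is after $y$. Indeed, the arc into $y$ or $z$ from a parent after $y$ would be live, and that parent would belong to $K$.

**The inclusion.** Let $F$ be obtained from $G$ by making every vertex of $B\setminus\{y,z\}$ a parent of both $y$ and $z$. Then $y\to z$ is covered in $F$, and reversing it gives $G^e$. By (1) and Fact 3(b, c), it suffices to show that $\partial_F(v)=\partial_G(v)$ for every $v$.

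If $\pi(v)<a(y)$, then neither $y$ nor $z$ occurs in $M_G(v)$. Hence $M_F(v)=M_G(v)$.

Otherwise, $M_G(v)$ contains $z$, and therefore all of $B$. So $M_F(v)$ has the same vertices, and each of its new edges lies inside $B$. There are two cases.

- *$y$ is not before $v$.* In $M_G(v)$, the vertex $y$ is adjacent to every other vertex of $B$. Each new edge on a walk can be replaced by a detour through $y$.
- *$y$ is before $v$.* Both ends of each new edge are before $v$, so no walk in the definition of $\partial_F(v)$ uses it.

In both cases $\partial_F(v)=\partial_G(v)$. ∎

*Proof of Theorem 7.* If $G^e\in\mathcal C$, then its pruning also lies in $\mathcal C$. Necessity therefore follows from Lemma 19.

For sufficiency, let $H\in\mathcal C$ be an explanation other than $G$, and let $y$ be the last changed vertex. Lemma 16 gives a Hasse arc $e=y\to z$ with $z$ before $y$ and $G^e\le H$. So $G^e\in\mathcal C$, and some $S\in\mathcal I$ separates $e$.

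No vertex after $y$ is late. Hence the prefix ending at $y$ is ancestral in $G$ as well as in $H$. Lemma 15 gives $P^G_S\ne P^H_S$. ∎

### A.4 Computing verifying sets

*Proof of Theorem 9.* The tails of the Hasse arcs entering a vertex are pairwise non-adjacent. If there are $s$ such arcs, each has defect at least $s-1$. So at most $t+1$ of the $t$-covered arcs enter any vertex. Greedy colouring in topological order properly colours these arcs' graph with $\min\{t+2,d+1\}$ colours.

**(a)** Atomic interventions separate a set of arcs exactly when they form a vertex cover of it. A maximal matching gives a 2-approximation.

For $t\le1$, we show that the graph is bipartite, so that König's theorem gives an exact algorithm. If $u\to v$ and $u'\to v$ are distinct 1-covered arcs, then

$$\mathrm{Pa}(u)=\mathrm{Pa}(v)\setminus\{u,u'\}=\mathrm{Pa}(u').$$

Also, the tails of the 1-covered arcs entering $v$ are determined by $\mathrm{Pa}(v)$. Process the vertices in topological order. Give $v$ the colour opposite to that of these tails, or colour 0 if there are none. By induction, vertices with equal parent sets receive equal colours. So the rule is well defined and gives a proper 2-colouring.

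For hardness, replace each edge $uv$ of an undirected graph by $u\to p\to q\gets v$, with new vertices $p$ and $q$. These are Hasse arcs with defects $0$, $2$ and $1$. Subdividing an edge twice raises the vertex cover number by exactly one [Pol74]. This reduces vertex cover to our problem for every $t\ge2$.

**(b)** A set of $m$ interventions separates given arcs exactly when the membership vectors in $\{0,1\}^m$ form a proper colouring (compare [HB14]). This gives the exact value and the upper bound.

For the lower bound, we orient Zykov's graphs [Zyk49]. Let $Z_1$ be a single vertex. Form $Z_{j+1}$ from disjoint copies of $Z_1,\dots,Z_j$ by adding a new common child for every choice of one vertex from each copy. In any proper colouring, one can greedily choose vertices of distinct colours from these copies. So, by induction, $\chi(Z_{j+1})\ge j+1$.

All arcs of $Z_{j+1}$ are Hasse arcs. Heads have in-degree at most $j$ and tails have in-degree at most $j-1$, so all defects are at most $2j-2$. Taking $j=\lfloor t/2\rfloor+1$ gives $\chi\ge(t+2)/2$.

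**(c)** The union of the interventions must be a vertex cover, which gives the lower bound. For the upper bound, split a minimum vertex cover into its at most $t+2$ colour classes. Then split each class into as few groups of size at most $k$ as possible. ∎

## B Finite samples and hidden confounders

*Proof of Theorem 10.* Associate with each model the tuple of its laws under $\mathcal I\cup\{\emptyset\}$. The tuples of the alternatives form a compact set, since there are finitely many graphs and each has a compact parameter space.

Suppose that $\mathcal I$ verifies $G$. If an alternative had the claimed tuple, its observational law would be $P$. Its pruning would then be an explanation in $\mathcal C$ with the same outcomes as $G$, and so would equal $G$. This is impossible, because the alternative lacks an arc of $G$.

Thus the claimed tuple is at some distance $\eta>0$ from all alternatives, measured by the largest total variation distance over the experiments. Accept when every empirical law is within $\eta/3$ of its claimed law. Empirical laws on a finite set converge in probability uniformly over the underlying law. So these tests are uniformly consistent.

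Conversely, suppose that $\mathcal I$ fails to separate some $e$ with $G^e\in\mathcal C$. By Lemma 19, an alternative on $G^e$ has exactly the claimed tuple. By Fact 3(d), it is a limit of faithful alternatives. For fixed $N$, the acceptance probability of a test is continuous in the parameters. So for every $N$, the error under the claim and the supremum of the errors under faithful alternatives sum to at least one. ∎

*Proof of Theorem 11.* Suppose that condition 2 fails for $u\to v$. Write the claimed model as $X_w=f_w(X_{\mathrm{Pa}(w)},U_w)$, with independent noises. In the equation of $v$, replace the argument $X_u$ by $f_u(X_{\mathrm{Pa}(u)},U_u)$.

Since $u\to v$ is a Hasse arc, the new model is acyclic and $u$ is not an ancestor of $v$ in it. It agrees with the claim whenever $u\notin S$ or $v\in S$. So condition 1 fails.

Now assume condition 2. For $e=u\to v$, put $W=\mathrm{Fa}_G(v)\setminus\{u\}$. The law $P^G_{S_e}$ is positive and retains the mechanism of $v$, which depends on $x_u$. Hence $X_u$ and $X_W$ are dependent, and $\gamma_e>0$.

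Let $E_e$ be an event whose probability under the joint law exceeds its probability under the product law by $\gamma_e$. Define

$$g_e(x)=\mathbf 1_{E_e}(x_u,x_W)-\frac1{|\mathcal X_u|}\sum_{x'_u}\mathbf 1_{E_e}(x'_u,x_W).$$

This statistic lies in $[-1,1]$ and has mean $\gamma_e$ under $P^G_{S_e}$. Its mean is zero whenever $X_u$ is uniform and independent of $X_W$.

Suppose that a structural model does not respect $G$. Then its graph has a topological order that is not topological for $G$. Take $A$ and $e=y\to z$ from Lemma 20. We have $\mathrm{Fa}_G(z)\subseteq A$, so all members of $\mathrm{Fa}_G(z)\setminus\{y\}$ precede $y$. Under $S_e$, they are jointly independent of the randomized value $X_y$. So $g_e$ has mean zero, which proves condition 1.

Accept if every $g_e$ has empirical mean at least $\gamma/2$ in experiment $S_e$. By Hoeffding's inequality, a one-sided deviation of $\gamma/2$ has probability at most $\exp(-N\gamma^2/8)$. A union bound over fewer than $n^2$ arcs completes the proof. ∎

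## C Search

Throughout this appendix, $H=G^*$.

### C.1 Correctness

*Proof of Lemma 17.*

**Only changed vertices are added.** Suppose that the up rule at $v$ adds $u$. If its path contained a vertex before $v$, then the one closest to $v$ would lie in $R_v$ by (∗). So $u$ is after its descendant $v$, and is late.

Suppose that the down rule at $v$ adds $w$. By (∗), the first vertex of its path that is before $v$ lies in $R_v$, so that vertex is $w$. Its parent on the path is therefore after $w$. Hence $w$ is changed.

**A closure property.** Suppose that a directed path of $G$ from $u$ to $w$ has $w$ as its earliest vertex. We claim that the final set $Q$ contains both $u$ and $w$, or neither. We may assume $u\ne w$.

The path avoids $\mathrm{Pa}_H(w)$, so if $w\in Q$, the up rule adds $u$. If $u\in Q$, let $u'$ be the first vertex of the path that is before $u$. By (∗), the down rule adds $u'$. Induction on the length of the path gives $w\in Q$.

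**All changed vertices are added.** Let $u\to v$ be live, and let $w$ be the earliest descendant of $v$. The closure property applies both to a path $u\to v\to\dots\to w$ and to its subpath from $v$. So $u\in Q$ if and only if $v\in Q$.

By Lemma 16, each component of live arcs contains a Hasse arc $e$ with $G^e\le H$. This arc is $t$-covered, so the initial set contains one of its endpoints. The final set therefore contains every component. ∎

### C.2 The number of changed vertices

*Proof of Lemma 18.* For a DAG $F$, consider the formal sum of subsets

$$s(F)=\sum_v\big([\mathrm{Fa}_F(v)]-[\mathrm{Pa}_F(v)]\big).$$

The endpoints of a covered arc $u\to v$ with $\mathrm{Pa}(u)=Z$ together contribute $[Z\cup\{u,v\}]-[Z]$. So reversing that arc preserves $s$. Adding an arc changes $s$ by two positive and two negative unit terms. By Fact 3(c), the positive coefficients of $s(G)-s(H)$ sum to at most $2t^*$.

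Let $m=|\Delta|$. Form a directed multigraph on the subsets of $V$, with two *steps* for each $v\in\Delta$:

- an upward step from $\mathrm{Pa}_G(v)$ to $\mathrm{Fa}_G(v)$;
- a downward step from $\mathrm{Fa}_H(v)$ to $\mathrm{Pa}_H(v)$.

Unchanged vertices cancel in $s(G)-s(H)$. So the in-degree minus the out-degree of a subset is its coefficient in $s(G)-s(H)$. At each subset, match as many incoming steps as possible to distinct outgoing steps. This defines an injective successor map, which is undefined on at most $2t^*$ steps.

By injectivity, at most $m/2$ upward steps are followed by two consecutive downward steps. At most $2t^*$ upward steps have no successor, or have a downward successor that has none. Each remaining upward step, belonging to $v$, is followed by the upward step of some $z$, with at most one downward step between them.

- If there is no step between them, then $\mathrm{Pa}_G(z)=\mathrm{Fa}_G(v)$.
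- If the downward step of $w$ lies between them, then $\mathrm{Fa}_H(w)=\mathrm{Fa}_G(v)$ and $\mathrm{Pa}_G(z)=\mathrm{Fa}_G(v)\setminus\{w\}$. Here $w\ne v$, because $v$ is changed.

In both cases, $v\to z$ is an arc of $G$ with defect at most one. It is a Hasse arc because $\mathrm{Pa}_G(z)\subseteq\mathrm{Fa}_G(v)$.

We have found at least $m/2-2t^*$ such arcs. Their tails are distinct, and their heads are distinct by injectivity. Each vertex thus covers at most two of them. Hence $2\nu^{(1)}(G)\ge m/2-2t^*$. ∎

*Proof of Theorem 12.* The algorithm needs only a maximal matching and reachability computations. By Lemmas 17 and 18, it is correct and

$$|Q|\le2\nu^{(t)}(G)+|\Delta|\le6\nu^{(t)}(G)+4t^*.$$

Now suppose that $H$ is a perfect map. We may then exchange the roles of $G$ and $H$ in Lemmas 16 and 18. In particular, $|\Delta|\le4\nu^{(1)}(H)$.

Let $u\to v$ be a $t$-covered arc of $G$ whose endpoints are unchanged. We claim that it is a Hasse arc of $H$. Otherwise, another parent $p$ of $v$ is an $H$-descendant of $u$. It is not a $G$-descendant of $u$, so some topological order of $G$ puts $p$ before $u$. With the roles exchanged, $u$ is late for this order. It is therefore changed, a contradiction.

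The arc has the same defect in both graphs, so it is $t$-covered in $H$. This gives $\nu^{(t)}(G)\le\nu^{(t)}(H)+|\Delta|$, and so

$$|Q|\le2\nu^{(t)}(H)+3|\Delta|\le14\,\nu^{(t)}(H).\qquad∎$$

*Proof of Theorem 13.*

**Rounds.** Let $u$ be late, with earliest descendant $w$. Let $p\to w$ be the last arc of a longest directed path from $u$ to $w$. It is a Hasse arc, so $p$ or $w$ is tested in round 1. As $w$ is before $p$, the down rule ensures that $w$ is tested by round 2. The up rule then ensures that $u$ is tested by round 3. A changed vertex that is not late has a late parent after it, so it is tested by round 4.

**Interventions.** Let $C$ be a minimum vertex cover of the Hasse arcs of $G$. For $x\in\Delta$, put $u(x)=x$ if $x$ is late. Otherwise, let $u(x)$ be a $G$-parent of $x$ that is after $x$.

In both cases $u(x)$ is late. So it is the tail of a Hasse arc whose head has the same earliest descendant. Let $c(x)\in C$ be an endpoint of that arc. Then

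$$u(x)\in\mathrm{Fa}_G(c(x))\qquad\text{and}\qquad a(c(x))\le\pi(x)\le\pi(u(x)).$$

Suppose that $c(x)=c(x')$ and that $x$ is before $x'$. The graph $M_G(x')$ contains $c(x)$. So $x',u(x'),u(x),x$ is a walk in it, once consecutive repetitions are removed.

- If $u(x)$ is not before $x'$, then $x\in\mathrm{Pa}_H(x')$ by (1).
- Otherwise $u(x)\in\mathrm{Pa}_H(x')$ by (1). Also, either $x=u(x)$, or $x\in\mathrm{Pa}_H(u(x))$ by (∗).

In both cases $x$ is an $H$-ancestor of $x'$. The vertices with a given value of $c$ therefore lie on one directed path of Hasse arcs of $H$. Such a path has at most $2\tau(H)+1$ vertices. So $|\Delta|\le\tau(G)(2\tau(H)+1)$, and the initial set adds at most $2\tau(G)$ interventions. ∎

## D Lower bounds for search

*Proof of Theorem 14.* In (a)–(c), let $P$ be any positive distribution for which $G$ is a perfect map. One exists by Fact 3(d). We compute the parent sets of other explanations using (1).

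**(a)** Let $s=\lceil t/2\rceil$. Take a source $c$ and a set $R$ of $t+1$ further sources. Add vertices $p_i,q_i$ for $1\le i\le s$ and $w_i$ for $1\le i<s$, with

$$\mathrm{Pa}(p_i)=\mathrm{Pa}(q_i)=\{c\}\cup\{p_j,q_j,w_j:j<i\},\qquad \mathrm{Pa}(w_i)=R\cup\{p_i,q_i\}.$$

Every Hasse arc other than $c\to p_1$ and $c\to q_1$ meets some $w_i$ and has defect at least $|R|>t$. So $\nu^{(t)}(G)=1$.

Consider the orders $R,\{p_1,q_1\},w_1,\dots,\{p_s,q_s\},c$, in which each pair is ordered arbitrarily. The new adjacencies are $p_iq_i$ and $w_ic$, so there are $2s-1\le t$ hidden arcs. Swapping a pair changes the parents of only its two members. Hence every pair needs an intervention. Adding $\nu-1$ disjoint arcs raises both $\nu^{(t)}$ and this lower bound by $\nu-1$.

**(b)** Let $s=\lceil\log_2m\rceil$ and $\ell=\lceil m/s\rceil$. Choose distinct $s$-element subsets $B_1,\dots,B_m$ of $[2s]$. Take sources $c_1,\dots,c_m$ and $\ell$ layers. Layer $j$ has vertices $p_{ij},q_{ij}$ for $i\in[m]$, vertices $h_{bj}$ for $b\in[2s]$, and a vertex $g_j$. The arcs are:

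- from $c_i$, and from $g_{j-1}$ if $j>1$, to both $p_{ij}$ and $q_{ij}$;
- from both $p_{ij}$ and $q_{ij}$ to $g_j$;
- $q_{ij}\to h_{bj}$ for $b\in B_i$, and $h_{bj}\to p_{ij}$ for $b\notin B_i$.

The $c$, $g$ and $h$ vertices form a vertex cover $C$ of size $O(m)$.

For $\sigma\in[m]^\ell$, list the layers in order and put the $c$ vertices last. Within layer $j$, with $i=\sigma_j$, use the order

$$\{q_{i'j}\}_{i'\ne i},\quad\{h_{bj}\}_{b\notin B_i},\quad p_{ij},\quad q_{ij},\quad\{h_{bj}\}_{b\in B_i},\quad\{p_{i'j}\}_{i'\ne i},\quad g_j.$$

Let $H_\sigma$ be the resulting explanation. Only the $c$ vertices are late, and no two of them share a child. The $g$ and $h$ vertices are unchanged, and the parents of each $c_i$ do not depend on $\sigma$. A child of $c_i$ loses the parent $c_i$, and gains the earlier children of $c_i$ together with their other parents.

An intervention thus reveals at most whether $\sigma_j=i$, for one pair $(i,j)$. An adversary can answer no for as long as possible in each layer. This forces $\ell(m-1)=\Omega(m^2/\log m)$ interventions.

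It remains to bound $\tau(H_\sigma)$. An arc of $H_\sigma$ that avoids $C$ joins two children of the same $c_{i'}$. If they are in different layers, there is another directed path through a $g$ vertex. If both are in layer $j$ and $i'\ne i=\sigma_j$, there is the path

$$q_{i'j}\to h_{bj}\to p_{ij}\to q_{ij}\to h_{b'j}\to p_{i'j},$$

where $b\in B_{i'}\setminus B_i$ and $b'\in B_i\setminus B_{i'}$. So at most $\ell$ Hasse arcs avoid $C$, and $\tau(H_\sigma)=O(m)$.

**(c)** Let $m=n/2$, and let $G$ have all arcs $u_i\to v_j$ for $i,j\in[m]$. Let $H_i$ be the explanation for the order that lists the other $u$ vertices, then $v_i$, then $u_i$, then the other $v$ vertices. Only $u_i$ and $v_i$ are changed, and they cover all Hasse arcs of $H_i$. An intervention outside this pair gets the same answer as under $G$. So finding $i$ takes $m-1$ interventions in the worst case.

**(d)** On $\{0,1\}^n$, let $P(x)=2^{-n}\big(1+\tfrac12(-1)^{\sum_v x_v}\big)$. Any $n-1$ of the variables are independent. The explanation of an order therefore consists of the arcs from all other vertices to its last vertex. An intervention reveals only whether its target is this sink. So $n-1$ interventions are needed in the worst case. ∎
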